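# Ruin of Risk Capital: Exact Limits of Safe Cooperation Under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\epsilon$-safe agent may lose at most $\epsilon$ in total relative to its minimax value, and can treat this allowance as capital to invest in cooperation. We ask how likely two such agents are to reach lasting cooperation when their actions are observed with noise. The answer depends on whether an agent sees its own errors. If it does, cooperation can be made certain with finite capital, and we find the critical amount. If it does not, collapse always has positive probability, and we find the optimal exponent, which is proportional to the two agents' combined capital. With hidden errors and little capital, the best chance of cooperation is an explicit constant times $\epsilon/\ln(1/\epsilon)$. The bounds apply to all strategies and are matched by explicit ones in a class of games that includes standard Prisoner's Dilemma and Stag Hunt payoffs.

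**Keywords:** Social Dilemmas; Safety; Cooperation; Imperfect Monitoring; Ruin Probability

## 1 Introduction

In a repeated social dilemma, an agent that cooperates can be exploited, so a cautious designer will cap what it may lose. Roman, Dennis, Critch and Russell [11] call this cap *risk capital*. They show that it compounds exponentially against a partner who reacts to the agent's probability of cooperating. They also simulate their algorithm, ARCTIC, against itself under action noise.

Noise exposes capital to ruin. A cooperative partner can look like a defector for a long time, and a safe agent must eventually stop paying such a partner. The partner then sees real defections and stops as well. We ask for the best that any two agents can do:

> What is the largest probability $s(\epsilon)$ with which two $\epsilon$-safe agents end up cooperating forever?

Let $c$ be the cost of cooperating with a defector, and $b$ the gain from defecting against a cooperator, both measured from mutual defection. Let each action be misreported with probability $\delta$, and put $I=(1-2\delta)\ln\frac{1-\delta}{\delta}$. We call errors *visible* if an agent sees how its own action came out, and *hidden* otherwise. When $b\ge 2c$, as in both games of [11], we prove the following.

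| | Little capital ($\epsilon\to0$) | Ample capital |
|---|---|---|
| Visible errors | $s(\epsilon)=\Theta(\epsilon)$ | $s(\epsilon)=1$ above $\epsilon^*=\dfrac{c}{2(1-2\delta)^2}$, and $s(\epsilon)<1$ below it |
| Hidden errors | $s(\epsilon)\sim\dfrac{2I}{c}\cdot\dfrac{\epsilon}{\ln(1/\epsilon)}$ | $1-s(\epsilon)=\exp\big(-(2I/c+o(1))\,\epsilon\big)$ as $\epsilon\to\infty$ |

Visible errors can be insured against completely, because an agent can make up for its own bad luck. Hidden errors cannot be, but the agents can pool their capital without communicating. Pooling doubles the best exponent available to strategies that test the partner and then defect forever.

### 1.1 Literature Review

McCracken and Bowling [9] studied opponent modeling under a bounded loss. Ganzfried and Sandholm [5] showed that safe agents can risk what they have won in expectation, and Roman et al. [11] carried this idea to social dilemmas. Our accounts of capital follow that principle. The trade-off in [11] concerns one agent facing a prescribed, noiseless response. Here both agents must be safe, and we optimize over both strategies.

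Contrite tit-for-tat repairs errors of implementation but is vulnerable to errors of perception [1, 14]. Our results give this distinction a quantitative form that covers all strategies. Hutter's Longterm TFT [7] cooperates robustly with itself by forgiving on the order of $\sqrt n$ defections in $n$ rounds. We allow only a constant total loss.

Statistical review of a partner goes back to Radner [10]. The closest recent work is by Capitaine et al. [2], who sustain approximate equilibria by sequential tests followed by permanent punishment. Their anytime test bounds false punishment and the time to detect stationary deviations. We require safety against every opponent and obtain matching bounds. We show that permanent punishment cannot attain them. To our knowledge, none of the entries in the table was previously known.

Several tools are classical. Proposition 1 is a Lundberg-type ruin bound. Our impossibility proofs change measure as in Wald's sequential analysis [13]. The rare, long signal in Section 6 is borrowed from Verdú's work on capacity per unit cost [12]. The potential in Proposition 3 was suggested by index policies for bandits [6].

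### 1.2 Paper Outline

Section 2 sets up the model, and Section 3 gives two tools for proving safety. Section 4 finds the critical capital under visible errors. Section 5 finds the exponent of collapse under hidden errors, and Section 6 treats hidden errors with little capital.

## 2 Mathematical Preliminaries

Two players repeat a symmetric game with the usual payoffs $R,S,T,P$. Write $1$ for cooperation and $0$ for defection, and set
$$c=P-S,\qquad b=T-P,\qquad b'=R-S.$$
We assume throughout that $c>0$, $b>c$ and $b'>c$. That is, being exploited is worse than mutual defection, while taking turns and mutual cooperation are both better. After subtracting the minimax value $P$, the payoffs are
$$u(0,0)=0,\qquad u(0,1)=b,\qquad u(1,0)=-c,\qquad u(1,1)=b'-c.$$
In [11], $(c,b,b')$ is $(\frac14,\frac34,\frac34)$ for Prisoner's Dilemma and $(\frac14,\frac12,1)$ for Stag Hunt.

In round $t$, player $i$ chooses $a^i_t\in\{0,1\}$. Its *signal* $y^i_t$ is this action, flipped independently with probability $\delta\in(0,\frac12)$. We write $j$ for the other player. Under **visible errors**, both players observe both signals. Under **hidden errors**, player $i$ observes only $y^j_t$.

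The table entries are expected payoffs given the chosen actions, and payoffs reveal nothing beyond these observations. In particular, $P$ is the minimax value of the noisy game, so a defector's accidental cooperation is not counted as a gift. A *strategy* determines each action from a private random seed and past observations. The two seeds are independent.

A strategy is **$\epsilon$-safe** if, for every opponent strategy and every $n$,
$$E\sum_{t\le n}u(a^i_t,a^j_t)\ge-\epsilon .$$
Against the pure defector, this gives
$$E\sum_{t\ge1}a^i_t\le\epsilon/c. \tag{1}$$

Let $N_n=\sum_{t\le n}(a^1_t+a^2_t)$. Play *collapses* if $N_\infty<\infty$. It reaches *lasting cooperation* if both players cooperate in all but finitely many rounds. Let $s_{\rm vis}(\epsilon)$ and $s_{\rm hid}(\epsilon)$ be the suprema, over pairs of $\epsilon$-safe strategies, of the probability of lasting cooperation in the two models.

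Write $\mathrm{kl}(x,y)$ for the relative entropy between Bernoulli laws, and set
$$g=1-2\delta,\qquad r=\frac{1-\delta}{\delta},\qquad k(p)=\mathrm{kl}(\delta+gp,\,1-\delta),\qquad I=k(0)=g\ln r.$$

Given two strategies, actions are functions of the seeds and past signals. Let $\mathbb Q_p$ be the law of seeds and signals under which, given the past, the two signals are independent and $y^i_t=1$ with probability $\delta+gp\,a^i_t$. The true law of play is $\mathbb P=\mathbb Q_1$.

We use the chain rule and data processing inequality for relative entropy [3]. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

## 3 Safe Reserves

We first need a strategy that keeps cooperation going once capital is plentiful. Let $Z_t=b'(y^j_t-\delta)/g-c$, and let $B$ be the largest possible value of $|Z_t|$. The *reserve strategy* $G_M$ keeps the balance $M+\sum_t Z_t$. It cooperates until the balance is below $B$, and then defects forever.

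**Proposition 1.** *For $M\ge0$, the strategy $G_M$ loses at most $M$ in expectation up to any bounded stopping time. There is $\kappa>0$ such that $G_{M_1}$ and $G_{M_2}$ cooperate with each other in every round with probability at least $1-\sum_i e^{-\kappa(M_i-B)}$.*

*Proof.* Given the past and the opponent's action, $Z_t$ has mean $u(1,a^j_t)$. So while $G_M$ cooperates, its expected payoff equals the expected change in its balance. The balance never becomes negative, and later payoffs are nonnegative. This proves the first claim.

Against a cooperator, the $Z_t$ are independent, identically distributed and bounded, with mean $b'-c>0$. Hence $Ee^{-\kappa Z_t}\le1$ for some $\kappa>0$. By Ville's inequality, $G_M$ stops with probability at most $e^{-\kappa(M-B)}$. Both players face a cooperator until one of them stops, so a union bound completes the proof. ∎

Next we show that an opponent cannot forge much evidence of cooperation without paying for it. The *net count* of a set of signals is the number of ones minus the number of zeros.

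**Proposition 2.** *Select rounds by any rule that depends only on the past. Let $W_t$ be the net count of the opponent's signals in selected rounds up to $t$, and let $X_t$ be the number of its cooperations in those rounds. For all $H,x>0$,*
$$\Pr\Big(\max_{t\le n}W_t\ge H\Big)\le r^{x-H}+E[X_n]/x.$$

*Proof.* A selected round multiplies $r^{W_t-X_t}$ by a factor with mean $\delta r+(1-\delta)/r=1$ if the opponent defects. The factor is at most $1$ if it cooperates. So this process is a supermartingale. On the event in question, either the process reaches $r^{H-x}$ or $X_n\ge x$. Apply the inequalities of Ville and Markov. ∎

Both proofs condition on the entire past, so both propositions can be applied afresh from any stopping time.

## 4 Critical Capital Under Visible Errors

We begin with the capital that certainty requires. To rule out collapse, the players must produce signals that are perfectly distinguishable from mutual defection. The next proof computes the least cost of doing so.

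**Proposition 3.** *Under visible errors, if $\epsilon<c/(2g^2)$, then any two $\epsilon$-safe strategies collapse with probability at least a positive constant depending only on $\epsilon$, $c$ and $\delta$.*

*Proof.* Write $E_0$ for expectation under $\mathbb Q_0$, and define
$$L^i_n=\prod_{t\le n}r^{\,a^i_t(2y^i_t-1)}.$$
With respect to $\mathbb Q_0$, the density of play up to round $n$ is $L^i_n$ when player $i$ faces the pure defector. It is $L^1_nL^2_n$ when the two strategies face each other. Thus (1) reads
$$\sum_tE_0[a^i_tL^i_{t-1}]\le\epsilon/c. \tag{2}$$

For $\lambda_2/\lambda_1=r^d$ with $d\in\mathbb Z$, let
$$h(\lambda_1,\lambda_2)=\min\{\lambda_1,\lambda_2\}\Big(\frac{|d|}{g}+\frac1{g^2}\Big).$$
Let $\ell$ equal $r$ with probability $\delta$, and $1/r$ otherwise. We claim that
$$h(\lambda_1,\lambda_2)-E\,h(\ell\lambda_1,\lambda_2)=\min\{\lambda_1,\lambda_2\}. \tag{3}$$
By homogeneity, take $\lambda_1=1$ and put $\phi(d)=h(1,r^d)$. The left side is then $\phi(d)-(1-\delta)\phi(d-1)-\delta\phi(d+1)$. There are three cases.

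- For $d\ge1$, it is $((1-\delta)-\delta)/g=1$.
- For $d\le-1$, the identity $\delta r=1-\delta$ makes it $r^d((1-\delta)-\delta)/g=r^d$.
- For $d=0$, we have $\phi(1)=r\phi(-1)=(1+g)/g^2$. So it is $g^{-2}-(1-g)(1+g)/g^2=1$.

This proves (3), and the same identity holds for the second argument.

Under $\mathbb Q_0$, a cooperation by $i$ multiplies $L^i$ by an independent copy of $\ell$. By (3), it lowers the conditional mean of $h(L^1,L^2)$ by at most $L^i_{t-1}$. If both players cooperate, apply (3) twice. Summing over rounds and using (2),
$$\frac1{g^2}=h(1,1)\le\frac{2\epsilon}{c}+E_0\,h(L^1_n,L^2_n). \tag{4}$$

Now $h\le C\sqrt{\lambda_1\lambda_2}$, where $C=\sup_{d\ge0}r^{-d/2}(d/g+1/g^2)<\infty$. Put $\beta=E\sqrt\ell=2\sqrt{\delta(1-\delta)}<1$. Then $\beta^{-N_n}\sqrt{L^1_nL^2_n}$ is a $\mathbb Q_0$-martingale with mean $1$. Split according to whether $N_n\ge m$, and apply Cauchy–Schwarz on $\{N_n<m\}$, to get
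$$E_0\sqrt{L^1_nL^2_n}\le\beta^m+\sqrt{\mathbb P(N_n<m)}.$$
Substitute this into (4), and let $n\to\infty$ and then $m\to\infty$. We obtain
$$\mathbb P(N_\infty<\infty)\ge\Big(\frac{1/g^2-2\epsilon/c}{C}\Big)^2. \qquad ∎$$

Identity (3) suggests that no capital is wasted if only the player with the smaller likelihood ratio cooperates. The players should therefore take turns, each continuing until it has made up for its own errors. Algorithm 1 does this, with occasional attempts at mutual cooperation.

> **Algorithm 1: Relay**, with parameters $M$ and $H$.
> 1. *Opening.* Both defect until their signals differ. The player whose signal is $1$ takes the first turn.
> 2. *Turns.* In player $i$'s turn, $i$ cooperates and $j$ defects. When the net count of $i$'s signals in this turn reaches $1$, the turn passes to $j$.
> 3. *Trials.* After every $2H$ turns, both start a fresh copy of $G_M$. As soon as either copy stops, which both players can compute, the turns resume.

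Let $\epsilon^*$ be the infimum of those $\epsilon$ for which some pair of $\epsilon$-safe strategies reaches lasting cooperation almost surely under visible errors.

**Proposition 4.** *The critical capital $\epsilon^*$ is finite. If $(1-\delta)b\ge c$, then*
$$\epsilon^*=\frac{c}{2(1-2\delta)^2},$$
*and for every $\epsilon>\epsilon^*$ some version of Relay is $\epsilon$-safe and almost surely reaches lasting cooperation with itself.*

*Proof.* By Proposition 1, we can fix $M$ so that in self-play each trial lasts forever with probability at least $\frac12$. In self-play, the opening and every turn end almost surely. Hence almost surely some trial lasts forever. It remains to bound the loss against an arbitrary opponent.

*A potential.* Fix $0<\eta<b-c$, and set
$$z=\max\Big\{\frac1r,\ 1-\frac{g(b-\eta-c)}{c\delta}\Big\}\in(0,1),\qquad f(d)=\frac{c\,z^d}{g(1-z)}.$$
During a turn, let $d\ge1$ be the amount by which the net count must still rise. Define
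$$\Phi=\begin{cases}\Phi_0:=\tfrac12(f(0)+f(1))&\text{in the opening,}\\ f(1)+cd/g&\text{in our turn,}\\ f(d)&\text{in the opponent's turn,}\end{cases}$$
and hold $\Phi$ fixed during trials. Since $f(0)=f(1)+c/g$, the formula for either turn at $d=0$ gives the initial value of the next turn. We bound the conditional mean change $\Delta$ of $\Phi$ in each round outside the trials.

- *Opening.* The opponent's signal is $1$ with some probability $q\ge\delta$. So $\Delta=\frac{c}{2g}\big(\delta(1-q)-(1-\delta)q\big)\le0\le u$.
- *Our turn.* The mean change of $d$ is $-g$. So $\Delta=-c\le u$.
- *Its turn, and it defects.* Since $1/r\le z\le1$, we have $\Delta=f(d)\big(\delta/z+(1-\delta)z-1\big)\le0=u$.
- *Its turn, and it cooperates.* By the choice of $z$, we have $\Delta=\frac cg z^{d-1}(1-\delta-\delta z)\le b-\eta=u-\eta$.

Fix a horizon $n$, and let $X$ count the opponent's cooperations in its own turns up to round $n$. Since $\Phi\ge0$, our expected payoff outside the trials is at least $-\Phi_0+\eta EX$.

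*The cost of trials.* Let $A$ be the number of stretches of $2H$ turns completed by round $n$. At most $A+1$ stretches and at most $A$ trials have begun. To complete a stretch, the opponent must reach net count $H$ over its turns in that stretch. Applying Proposition 2 to each stretch with $x=H/2$ gives
$$EA\le r^{-H/2}(1+EA)+2\,EX/H.$$
For large $H$, it follows that $EA\le2r^{-H/2}+4\,EX/H$. Each trial costs at most $M$ in conditional expectation, by Proposition 1. Taking also $H\ge4M/\eta$, our total expected payoff is at least
$$-\Phi_0+\eta EX-M\,EA\ \ge\ -\Phi_0-2Mr^{-H/2}.$$
Letting $H$ grow shows that
$$\epsilon^*\le\Phi_0=\frac{c(1+z)}{2g(1-z)}<\infty.$$

If $(1-\delta)b\ge c$, then $z\to1/r$ as $\eta\to0$. Hence $\Phi_0\to c/(2g^2)$, which matches Proposition 3. ∎

With $c=\frac14$ and $5\%$ noise, the critical capital is about $0.154$. This is less than the cost of being exploited once. Below it, the players can hold a public lottery.

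**Proposition 5.** *We have $\min\{1,\epsilon/\epsilon^*\}\le s_{\rm vis}(\epsilon)\le2\epsilon/c$.*

*Proof.* Until someone cooperates, each player sees what it would see against the pure defector. By (1), someone cooperates with probability at most $2\epsilon/c$.

For the lower bound, fix $\epsilon'>\epsilon^*$ and $0<\pi<\min\{1,\epsilon/\epsilon'\}$. Both players defect for $n$ rounds. If at least $v_n$ of the $2n$ signals are ones, they start an $\epsilon'$-safe pair that almost surely reaches lasting cooperation. Otherwise they defect forever.

Let $V$ be the number of flips in these $n$ rounds, and put $x=\epsilon'/b$. By the central limit theorem, we can choose $v_n$ so that both $\Pr(V\ge v_n)$ and $\Pr(V\ge v_n-x)$ tend to $\pi$. An opponent who cooperates $X$ times in these rounds pays us $bX$, and the number of ones is at most $V+X$. Our expected loss is therefore at most
$$\epsilon'\big(\Pr(V\ge v_n-x)+EX/x\big)-b\,EX=\epsilon'\Pr(V\ge v_n-x).$$
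This is below $\epsilon$ for large $n$, while the probability of lasting cooperation tends to $\pi$. ∎

## 5 Trade-Off Between Collapse and Safety Under Hidden Errors

Relay relies on each player knowing which of its cooperations got through. Without that knowledge, no finite capital suffices. For $x>c$, define
$$\theta(x)=\inf_{0\le p<c/x}\frac{k(p)}{c-xp}\ >0.$$
Here $p$ is the fraction of cooperation that appears to arrive. The numerator is the large-deviation cost of that appearance, and the denominator is the capital it destroys.

The function $k$ is convex, with $k(0)=I$ and $k'(0)=-2I$. Consequently,
$$\theta(x)=I/c\ \text{ for }x\ge2c,\qquad\theta(x)<I/c\ \text{ for }c<x<2c. \tag{5}$$
So for $x\ge2c$ the cheapest way to destroy capital is apparent total defection. For $x<2c$ it is apparent partial cooperation.

**Proposition 6.** *Let $\bar b=\max\{b,b'\}$. Under hidden errors, an $\epsilon_1$-safe and an $\epsilon_2$-safe strategy collapse with probability at least $e^{-\theta(\bar b)(\epsilon_1+\epsilon_2)}$.*

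*Proof.* Fix $0\le p<c/\bar b$. We show that an ordinary opponent of player $i$ can reproduce the law $\mathbb Q_p$.

The opponent runs a copy of $j$'s strategy. When the copy chooses to cooperate, the opponent cooperates with probability $p$. In all other cases it defects. After each round, it passes the observed signal to the copy with probability $p$, and otherwise passes a fresh Bernoulli$(\delta)$ bit.

Player $i$ then receives a one with probability $\delta+gpa^j_t$. The copy independently receives a one with probability $\delta+gpa^i_t$. Because errors are hidden, these are their only observations. So the two strategies run exactly as under $\mathbb Q_p$.

Since $u(a,a')\le-ca+\bar ba'$, the safety of player $i$ implies
$$c\,E_{\mathbb Q_p}\sum_{t\le n}a^i_t-\bar bp\,E_{\mathbb Q_p}\sum_{t\le n}a^j_t\le\epsilon_i.$$
Adding the two players' inequalities gives $E_{\mathbb Q_p}N_n\le D$, where $D=(\epsilon_1+\epsilon_2)/(c-\bar bp)$. In particular, play collapses $\mathbb Q_p$-almost surely.

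By the chain rule, the relative entropy of $\mathbb Q_p$ with respect to $\mathbb P$ up to round $n$ is $k(p)\,E_{\mathbb Q_p}N_n$. Data processing gives
$$\mathrm{kl}\big(\mathbb Q_p(N_n\le m),\,\mathbb P(N_n\le m)\big)\le k(p)D.$$
Let $n\to\infty$ and then $m\to\infty$. By lower semicontinuity, $-\ln\mathbb P(N_\infty<\infty)\le k(p)D$. Now optimize over $p$. ∎

The bound involves the sum of the two capitals. To approach it, an agent that has run out of capital must be refinanced by its partner, although neither knows the other's balance. Algorithm 2 does this. Its parameters are
$$m=\lceil\epsilon^{1/2}\rceil,\qquad J=\lceil\epsilon^{2/3}\rceil,\qquad\Lambda=\frac{Jb\sqrt m}{2g}=O(\epsilon^{11/12}).$$

> **Algorithm 2: Pooling**, for player $i$ and large $\epsilon$.
> 1. Set the balance $K_i=\epsilon-\Lambda$.
> 2. Play $J$ blocks of $2m$ rounds. The first half of each block belongs to player 1 and the second to player 2. In each block:
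>    - If $K_i\ge cm$ at the start, subtract $cm$ and cooperate throughout one's own half. Call this a *gift*. Defect in all other rounds.
>    - Let $\hat p$ be the average of $(y^j_t-\delta)/g$ over the opponent's half, clipped to $[0,1]$. At the end of the block, add the *credit* $bm\hat p$ to $K_i$.
> 3. Play $G_{K_i}$.

**Proposition 7.** *For large $\epsilon$, Pooling is $\epsilon$-safe, and two players using it fail to reach lasting cooperation with probability at most $e^{-(2\theta(b)-o(1))\epsilon}$. Hence, if $b\ge b'$ or $b\ge2c$,*
$$\lim_{\epsilon\to\infty}\frac{-\ln(1-s_{\rm hid}(\epsilon))}{\epsilon}=2\theta(b).$$

*Proof. Safety.* Let $X$ count the opponent's cooperations in its half of a block. The sum of $(y^j_t-\delta)/g$ over that half differs from $X$ by $m$ martingale differences, each of variance at most $1/(4g^2)$. Clipping cannot increase the distance to $X$. Therefore
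$$E[bm\hat p]\le b\,EX+\frac{b\sqrt m}{2g}.$$
Over all blocks, expected credits exceed expected receipts by at most $\Lambda$. Gifts are paid for in advance, and the balance is never negative. So at any time during the blocks, our expected payoff is at least
$$EK_i-(\epsilon-\Lambda)-\Lambda=EK_i-\epsilon.$$
By Proposition 1, the last step loses at most the final $EK_i$.

*Large errors are rare.* Fix $0<\theta''<\theta'<\theta(b)$. The continuous function $k(p)/\theta'+bp-c$ is positive on $[0,1]$. For $p<c/b$ this follows from the definition of $\theta(b)$. For $p\ge c/b$, the terms $k(p)/\theta'$ and $bp-c$ are nonnegative and do not vanish together. Its minimum $\mu$ thus lies in $(0,b-c]$, and
$$bp\ge c+\mu-k(p)/\theta'\qquad(0\le p\le1). \tag{6}$$

In self-play, let $\Sigma$ be the sum of $m\,k(\hat p)$ over all gifts, where $\hat p$ is the recipient's estimate. Given the past, the frequency of ones during a gift takes each of its $m+1$ possible values $x$ with probability at most $e^{-m\,\mathrm{kl}(x,1-\delta)}$. Clipping ensures that $k(\hat p)\le\mathrm{kl}(x,1-\delta)$. Hence $Ee^\Sigma\le(m+1)^{2J}=e^{o(\epsilon)}$, and
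$$\mathbb P(\Sigma>2\theta''\epsilon)\le e^{-2\theta''\epsilon+o(\epsilon)}. \tag{7}$$

*Otherwise both players become rich.* Suppose that $\Sigma\le2\theta''\epsilon$. By (6), any $n$ of the gifts earn their recipients total credit at least
$$(c+\mu)mn-2\epsilon\theta''/\theta'. \tag{8}$$
All other credits are nonnegative. So at any block boundary, if $n$ gifts have been made, then for large $\epsilon$,
$$K_1+K_2\ \ge\ 2(\epsilon-\Lambda)-2\epsilon\theta''/\theta'+\mu mn\ \ge\ 2cm+\mu mn.$$
At least one player can therefore afford a gift in every block. It follows that some player $j$ finishes with $K_j\ge\mu mJ/2$.

A balance rises by at most $bm$ per block. So $j$ made a gift in each of the last $J'=\lfloor(\mu J/2-c)/b\rfloor$ blocks. The other player spent at most $cmJ'$ in those blocks, so by (8) it finishes with at least $\mu mJ'-2\epsilon$. Both final balances are thus $\Omega(\epsilon^{7/6})$.

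By Proposition 1, the reserves then fail with probability $e^{-\Omega(\epsilon^{7/6})}$. Combine this with (7) and let $\theta''\uparrow\theta(b)$ to get the stated bound. If $b\ge b'$ or $b\ge2c$, then $\theta(b)=\theta(\bar b)$, using (5) in the second case. Proposition 6 then gives the limit. ∎

The ability to resume cooperation is essential. Consider an $\epsilon$-safe *trigger* strategy, which cooperates for an initial run and then defects forever. Against the pure defector it stops almost surely, after at most $\epsilon/c$ rounds on average. The relative entropy between its stopped records against the defector and against an unconditional cooperator is therefore at most $I\epsilon/c$. By data processing, it stops against the cooperator with probability at least $e^{-I\epsilon/c}$.

Two trigger strategies thus fail with at least this probability, under either kind of error. For $b\ge2c$, Pooling achieves twice this exponent, and under visible errors Relay never fails.

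## 6 Starting Cooperation With Little Capital

Under hidden errors, the public lottery of Proposition 5 is unavailable. One agent must gamble alone and then convince the other. An agent with capital $\epsilon$ can afford to be fooled only with probability of order $\epsilon$, so it needs about $\ln(1/\epsilon)/I$ rounds of evidence. The cost of supplying that evidence determines the answer.

**Proposition 8.** *In every game satisfying the assumptions of Section 2, as $\epsilon\to0$,*
$$s_{\rm hid}(\epsilon)=(1+o(1))\,\frac{2I}{c}\cdot\frac{\epsilon}{\ln(1/\epsilon)}.$$
*The upper bound holds even for the probability that each player cooperates at least once.*

*Proof. Upper bound.* Let $\tau$ be the first round by which both players have cooperated. Actions are determined by seeds and earlier signals, so $\tau-1$ is a stopping time for the record of seeds and signals.

If $i$ cooperates in a round before $\tau$, then $j$ has so far only defected. With the same seed and flips, $i$ would therefore also cooperate in that round against the pure defector. By (1), $E_{\mathbb P}N_{\tau-1}\le2\epsilon/c$. Each cooperation contributes $\mathrm{kl}(1-\delta,\delta)=I$ to the relative entropy of $\mathbb P$ with respect to $\mathbb Q_0$. So for the record stopped at $\min\{\tau-1,n\}$, this entropy is at most $2I\epsilon/c$.

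Under $\mathbb Q_0$, the two players act on disjoint, independent sets of variables, and each behaves as it does against the pure defector. Hence $\mathbb Q_0(\tau<\infty)\le(\epsilon/c)^2$.

Apply data processing to the event $\{\tau\le n+1\}$, use $\mathrm{kl}(x,y)\ge x\ln\frac{x}{ey}$, and let $n\to\infty$. With $s=\mathbb P(\tau<\infty)$, we get
$$s\,\ln\frac{s\,c^2}{e\,\epsilon^2}\le\frac{2I\epsilon}{c}.$$
If $s<\epsilon/\ln^2(1/\epsilon)$, the bound already holds. Otherwise the logarithm is at least $(1-o(1))\ln(1/\epsilon)$, which gives the bound.

*Lower bound.* Fix $\eta>0$ and a large $M$, and set
$$n=\Big\lceil\frac{(1+2\eta)\ln(1/\epsilon)}{I}\Big\rceil,\qquad H=\frac{(1+\eta)\ln(1/\epsilon)}{\ln r},\qquad\pi=\frac{\epsilon-Mr^{M/b}\epsilon^{1+\eta}}{cn+M}.$$
For small $\epsilon$, we have $0<\pi<1$. Each player privately becomes a *caller* with probability $\pi$, and a *listener* otherwise.

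- A caller cooperates for $n$ rounds and then plays $G_M$.
- A listener defects for $n$ rounds. It then plays $G_M$ if the opponent's net count is at least $H$, and defects forever otherwise.

A caller loses at most $cn+M$ in expectation. A listener receives $bX$ from an opponent who cooperates $X$ times in the first $n$ rounds. By Proposition 2 with $x=M/b$, its expected loss is at most
$$M\big(r^{M/b-H}+b\,EX/M\big)-b\,EX=Mr^{M/b}\epsilon^{1+\eta}.$$
By the choice of $\pi$, the strategy is $\epsilon$-safe.

In self-play, there is exactly one caller with probability $2\pi(1-\pi)$. Its net count has mean $gn\ge\frac{1+2\eta}{1+\eta}H$, so it is at least $H$ with probability tending to $1$. Both players then start $G_M$ together. By Proposition 1, the probability of lasting cooperation is at least
$$(1-o(1))\,\big(1-2e^{-\kappa(M-B)}\big)\,\frac{2I\epsilon}{(1+2\eta)\,c\ln(1/\epsilon)}.$$
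Let $M\to\infty$ and $\eta\to0$. ∎

## 7 Conclusion

We determined how much lasting cooperation risk capital can buy under noise. When agents see their own errors, an explicit finite amount makes cooperation certain. When they do not, collapse remains possible at every level of capital, but its exponent grows with the combined capital of both agents. In both models, a very small allowance buys only a small chance of cooperation. The compounding from tiny capital shown in [11] therefore needs a partner who can respond to the probability of cooperation, or one who is willing to risk more.

Two ranges of payoffs remain open. For $c<b<c/(1-\delta)$, the critical capital is finite and at least $c/(2g^2)$, but our bounds do not meet. For $b<\min\{b',2c\}$, we only place the exponent of failure between $2\theta(b)$ and $2\theta(b')$. Our strategies also use the noise level, and we have not asked that they form an equilibrium. It would be useful to know how much additional capital either restriction would cost.
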